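# A Tight Staleness Law for Non-Convex Federated Learning over Unreliable Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) systems are often scheduled to minimize the staleness of local gradients, a criterion taken from upper bounds for particular algorithms. We ask which function of staleness limits every algorithm. The network has $K$ devices, $M$ resource blocks and an arbitrary matrix of success probabilities, and its links fail independently. The local losses are smooth, non-convex and arbitrarily heterogeneous, and the gradient noise has bounded variance. Each packet carries a fixed number (at least two) of stochastic gradients, and the gradients of a lost packet are discarded. For unrestricted model dimension, we determine the minimax number of rounds for finding an $\epsilon$-stationary point up to a factor that depends only on the number of gradients per packet. Apart from a start-up cost, which we also determine, the network enters through two numbers. The optimization term is governed by the smallest achievable average square of the gradients' staleness (AS-GS). The noise term is governed by a rank-weighted mean of staleness, which can be smaller than the ordinary mean by a factor of order $K$. A filtered form of gradient recycling attains the bound with a scheduler that ignores the learning task. The converse holds even for schedulers that know all the loss functions.**

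***Index Terms*—Device scheduling, federated learning, gradient recycling, minimax complexity, unreliable transmission**

## I. Introduction

In wireless federated learning (FL), an edge server trains a model from gradients that devices send over a few shared resource blocks (RBs). Only some devices can transmit in a round, and fading destroys some of their packets. The server's knowledge of most local losses is therefore out of date, and more so for devices with weak channels. The designer must decide both how to share the RBs and how to use old gradients. It is thus important to know the best learning speed that a given network allows, and which property of the network determines it.

### A. Related Works

Existing schedulers favor devices with reliable links [2], important updates [3], or old information [4]. Chen, Yi, Liu and Nallanathan [1] proposed FL with gradient recycling (FL-GR), which reuses the last delivered gradient of every absent device, as in [5], [7]. Their convergence bound contains the average square of the gradients' staleness (AS-GS), which they minimize in each round by bipartite matching. These works derive a design criterion from the analysis of a chosen algorithm, and do not show that it constrains other algorithms.

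For non-convex losses with $S$ of $K$ devices sampled uniformly, SCAFFOLD-M [8] has an optimization term proportional to $1+K^{2/3}/S$. Estimators built from gradient differences [9], [10] reduce $K^{2/3}$ to $\sqrt K$ when gradients are exact or the individual samples are smooth [8], [11]. Under unequal participation, the leading noise term in [7] grows with the mean over devices of a staleness bound. Similarly, the arithmetic mean of the workers' computation times is optimal in the model of [15], where only the global loss is assumed smooth.

Lower bounds for finding stationary points were established in [12] for exact gradients and in [13] for noisy ones. For finite sums, the factor $\sqrt K$ was shown to be necessary under mean-squared smoothness in [9]. Peng, Tang and Jia [14] recently proved it when each component is smooth. In our terms, their result concerns one RB, perfect links and exact gradients.

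### B. Motivations and Contributions

The works above leave open whether AS-GS belongs to the network or only to the analysis of FL-GR. They also leave open whether a scheduler gains by knowing the losses. We settle both questions in the minimax sense, for the model of Section II: independent link failures, smooth local losses, bounded noise variance, a fixed number of gradients per packet, discarded lost packets, and unrestricted dimension. Our contributions are as follows.

- We determine the minimax round complexity for every matrix of success probabilities, with no logarithmic gap (Theorem 1). To our knowledge, this is the first such result for unequal unreliable links under RB constraints. For exact gradients and small $\epsilon$, the complexity is of order $L\Delta\epsilon^{-2}(1+\sqrt{A/K})$, where $A$ is the smallest long-run AS-GS of any scheduler.
- We identify the noise term. It is governed neither by AS-GS nor by the mean staleness. If a fraction $\delta$ of the devices has staleness $\Theta$ and the others are always heard, the noise term grows as $1+\delta^2\Theta$, while the mean staleness is of order $1+\delta\Theta$.
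- We attain the bound by FL with filtered gradient recycling (FL-FGR). It smooths each device's gradients over its own time scale, with a filter that makes the biases of different scales nearly orthogonal. Its delivery rates come from convex programs that involve only the success probabilities.
- We prove the converse with a hard instance that involves all time scales at once. It covers randomized algorithms and schedulers that know the losses.

### C. Organization and Notations

Section II gives the model and the main theorem. Section III presents FL-FGR, and Section IV presents the converse. Section V treats resource allocation and examples, and Section VI concludes. Longer proofs are in the Appendix.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The constants in $\asymp$ may also depend on the number $\lambda$ of gradients per packet. All vector norms are Euclidean, and $(x)_+=\max\{x,0\}$.

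## II. System Model and Main Result

### A. Federated Learning System

Device $k\in\{1,\dots,K\}$ has a loss $F_k$, and the global loss is $F=\frac1K\sum_kF_k$. Training starts from $w_0=0$.

*Assumption 1.* Each $F_k$ is $L$-smooth, that is, $\nabla F_k$ is $L$-Lipschitz. Moreover, $F(w_0)-\inf F\le\Delta$.

*Assumption 2.* An oracle call of device $k$ at $w$ returns an unbiased estimate of $\nabla F_k(w)$ with variance at most $\sigma^2$. Different calls use independent randomness.

We assume no bound on the gradients or on their dissimilarity.

### B. Communication Model

Each round consists of three steps.

- **Step 1 (Scheduling):** A scheduler matches devices to RBs, with at most one RB per device and one device per RB. It may know all the losses and the entire past. It does not know the link outcomes or the oracle noise of the current and later rounds.
- **Step 2 (Local computation):** Each scheduled device makes at most $\lambda$ oracle calls. A query point may depend on the server's information and on the device's earlier answers in this round. The server's information consists of its random seed, the schedules so far, and the packets received so far.
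- **Step 3 (Uploading):** A device $k$ on RB $m$ sends all its answers. The packet arrives with probability $q_{k,m}$, independently of everything else. Otherwise its answers are discarded.

Let $s_{k,t}\in\{0,1\}$ indicate a delivery from device $k$ in round $t$. The matrix $(q_{k,m})$ is arbitrary, except that each row has a positive entry. It can represent the outage probabilities of [1] after power control, with zeros for assignments that miss the deadline. FL-GR with $\lambda$ local steps is an instance of this protocol.

### C. Staleness Measures

The region of delivery rates is the compact convex set
$$\mathcal R=\Big\{r:\ r_k=\sum_m\pi_{k,m}q_{k,m},\ \ \pi\ge0,\ \ \sum_m\pi_{k,m}\le1,\ \ \sum_k\pi_{k,m}\le1\Big\}.$$
Under any scheduler, the vector of conditional delivery probabilities in a round lies in $\mathcal R$.

For $r\in\mathcal R$, we call $\tau_k=1/r_k$ the staleness scale of device $k$, and we write $\tau_{(1)}\ge\dots\ge\tau_{(K)}$ for the sorted values. Define
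$$\Psi_1(r)=\frac1K\sum_k\tau_k,\qquad \Psi_2(r)=\frac1K\sum_k\tau_k^2,\qquad \Psi_\star(r)=\Big(\frac1K\sum_k\Big(\frac kK\Big)^{1/3}\tau_{(k)}^{2/3}\Big)^{3/2}.\tag{1}$$
Let $S_1$, $S_2$ and $S_\star$ be their minima over $\mathcal R$. Jensen's inequality and $(\sum_kx_k^{2/3})^{3/2}\ge\sum_kx_k$ give
$$\Psi_1/K\le\Psi_\star\le\Psi_1.\tag{2}$$
Finally, let $T_{\rm cov}$ be the least number of rounds in which some scheduler hears from every device with probability at least $1/2$.

### D. Problem Formulation and Main Result

A method consists of a scheduler and an algorithm, and the server outputs a model $\hat w$ after $T$ rounds. The method *succeeds* if $\Pr(\|\nabla F(\hat w)\|\le\epsilon)\ge2/3$ for all losses and oracles satisfying Assumptions 1 and 2, in every dimension. It may use the values of $q$, $L$, $\Delta$, $\sigma$ and $\epsilon$. Let $T^\star$ be the least $T$ for which some method succeeds.

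**Theorem 1.** *There are absolute constants $c,c_1,C>0$ with the following property. For every network of Section II-B, every $\lambda\ge2$, every $\sigma\ge0$ and every $0<\epsilon^2\le c_1L\Delta$,*
$$\frac c\lambda\,\mathcal T\le T^\star\le C\,\mathcal T,$$
*where*
$$\mathcal T=T_{\rm cov}+\frac{\sigma^2S_1}{K\epsilon^2}+\frac{L\Delta}{\epsilon^2}\Big(1+\sqrt{\frac{S_2}K}+\frac{\sigma^2S_\star}{K\epsilon^2}\Big).\tag{3}$$
*The upper bound is attained with a scheduler that uses no information about the losses or gradients.*

Section III proves the upper bound and Section IV proves the lower bound.

The first two terms of (3) are a start-up cost. To interpret $S_2$, define the staleness as in [1]: $\tau_{k,0}=0$, and $\tau_{k,t}=(1-s_{k,t})(\tau_{k,t-1}+1)$. Counting the current round, the smallest long-run AS-GS is
$$A=\inf_{\text{schedulers}}\ \limsup_{T\to\infty}\frac1{TK}\sum_{t=1}^T\sum_k\mathbb E(\tau_{k,t}+1)^2 .$$

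**Corollary 1.** *We have $S_2/3\le A\le8S_2$. If $\lambda\ge2$ and $\epsilon^2\le c_1L\Delta/K$, then*
$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\sqrt{\frac AK}\Big)+\frac{L\Delta\sigma^2}{K\epsilon^4}\,S_\star.\tag{4}$$

*Proof.* See Appendix F. □

*Remark 1.* For exact gradients, (4) shows that the minimum of the objective proposed in [1] determines the learning speed of the network. It does not say that FL-GR or its per-round matching attains that speed. Theorem 1 also shows that, for fixed $\lambda$, knowing the losses gains the scheduler at most a constant factor in the worst case. This covers rules based on the exact norms $\|\nabla F_k(w_t)\|$. It does not cover rules that inspect the current oracle noise.

## III. Filtered Gradient Recycling and Convergence Analysis

### A. Randomized Scheduling

Fix $r\in\mathcal R$ with positive entries, and let $\pi$ realize it. In each round, every RB $m$ independently nominates at most one device, choosing $k$ with probability $\pi_{k,m}$. Let $Q_k$ be the largest $q_{k,m}$ among the RBs that nominate $k$, or $0$ if there are none. A nominated device is scheduled on an RB attaining $Q_k$ with probability $r_k/(2\mathbb EQ_k)$, independently of the other devices.

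**Lemma 1.** *This rule is well defined, and device $k$ is delivered with probability $p_k=r_k/2$. For fixed vectors $V_1,\dots,V_K$,*
$$\mathbb E\Big\|\sum_k(s_{k,t}-p_k)V_k\Big\|^2\le2\sum_kp_k\|V_k\|^2.\tag{5}$$

*Proof.* See Appendix A. □

### B. FL-FGR

Label the devices so that $r_1\le\dots\le r_K$. For a step length $\eta>0$, put $\rho=L\eta$ and
$$\theta_k=\frac1{p_k},\qquad b_k=\Big(\frac{\sigma^2\theta_k}{\rho^2k}\Big)^{1/3},\qquad h_k=1+b_k,\qquad\beta_k=(h_k\theta_k)^{-1/2}.\tag{6}$$
Here $h_k$ is the smoothing window of device $k$. FL-FGR performs Step 0 once, and then Steps 1–3 for $t=1,\dots,T$.

- **Step 0 (Warm-up):** Hold the model at $w_0$. Run a scheduler attaining $T_{\rm cov}$ five times, and keep one gradient per device. Give up if some device is not heard, which has probability at most $1/32$. Then run the scheduler of Section III-A for $T_1$ rounds, keeping one gradient per delivery. Let $G_{k,0}$ be the average of the gradients kept for device $k$. Set $B_{k,0}=Y'_{k,0}=Y''_{k,0}=G_{k,0}$, and $w_t=w_0$ for $t\le1$.

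- **Step 1 (Uploading):** Schedule as in Section III-A. Draw independent geometric lags $\xi_{k,t}\in\{1,2,\dots\}$ with mean $1/\beta_k$. A scheduled device sends a stochastic gradient $\tilde g_{k,t}$ at $w_t$ and another one, $\tilde g'_{k,t}$, at $w_{t-\xi_{k,t}}$.

- **Step 2 (Recycling):** Form
$$U_{k,t}=G_{k,t-1}+\theta_ks_{k,t}(\tilde g_{k,t}-G_{k,t-1}),\qquad D_{k,t}=\theta_ks_{k,t}(\tilde g_{k,t}-\tilde g'_{k,t}).$$
Set $G_{k,t}=\tilde g_{k,t}$ if $s_{k,t}=1$, and $G_{k,t}=G_{k,t-1}$ otherwise. If $h_k\ge\theta_k$, set $Y_{k,t}=U_{k,t}$. Otherwise set
$$Y_{k,t}=B_{k,t-1}+D_{k,t},\qquad B_{k,t}=B_{k,t-1}+\beta_kD_{k,t}+p_k(U_{k,t}-Y_{k,t}).\tag{7}$$

- **Step 3 (Filtering and update):** Set
$$Y'_{k,t}=\frac{b_kY'_{k,t-1}+Y_{k,t}}{h_k},\qquad Y''_{k,t}=\frac{b_kY''_{k,t-1}+Y'_{k,t}}{h_k},\qquad\bar G_t=\frac1K\sum_k(2Y'_{k,t}-Y''_{k,t}).$$
Update $w_{t+1}=w_t-\eta\bar G_t/\|\bar G_t\|$, with no move if $\bar G_t=0$.

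The output is drawn uniformly from $w_1,\dots,w_T$.

The array $G$ is that of FL-GR, and $U$ is the SAGA estimator [6]. Recursion (7) follows the idea of STORM [10] and DASHA [11], with a long random lag so that independent noise can be tolerated. Step 3 uses Brown's double exponential smoothing [17] and a normalized step as in [18].

### C. Convergence Analysis

Expectations in this subsection are conditional on the warm-up not giving up.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar G_t-\nabla F(w_t)\|^2\lesssim\frac{\rho^2}{K^2}\sum_{j,k}\min\{b_j,b_k\}^2+\frac1{K^2}\sum_k\Big(\rho^2\theta_k^2+\frac{\sigma^2\theta_k}{h_k}+\frac{\sigma^2\theta_k}{T_1+1}\Big).\tag{8}$$

*Proof.* See Appendix B. □

The first sum is the smoothing bias. The triangle inequality would give $b_jb_k$ in place of $\min\{b_j,b_k\}^2$. Double smoothing cancels linear drift, so devices with very different windows err at different frequencies. This improvement produces the rank weights in (1).

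**Theorem 2.** *Under Assumptions 1 and 2, FL-FGR satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|\lesssim\frac{L\Delta}{\rho T}+\rho\Big(1+\sqrt{\frac{\Psi_2(r)}K}\Big)+\Big(\frac{\rho\sigma^2\Psi_\star(r)}K\Big)^{1/3}+\sigma\sqrt{\frac{\Psi_1(r)}{K(T_1+1)}}.\tag{9}$$

*Proof.* Smoothness gives
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|\bar G_t-\nabla F(w_t)\|+L\eta^2/2.$$
Sum over $t$, and apply Jensen's inequality and (8). Since $b_k$ is nonincreasing, $\sum_{j,k}\min\{b_j,b_k\}^2\le2\sum_kkb_k^2$. By (6), both $\rho^2\sum_kkb_k^2$ and $\sigma^2\sum_k\theta_k/h_k$ are at most
$$(\rho\sigma^2)^{2/3}\sum_kk^{1/3}\theta_k^{2/3}=K^2\big(2\rho\sigma^2\Psi_\star(r)/K\big)^{2/3}.$$
The other terms of (8) give $\Psi_2$ and $\Psi_1$ directly. □

*Proof of the upper bound in Theorem 1.* Let $r$ be the average of three minimizers of the functions in (1). These functions are monotone and homogeneous, so $\Psi_1(r)\le3S_1$, $\Psi_2(r)\le9S_2$ and $\Psi_\star(r)\le3S_\star$. Let $\Phi$ be the bracket in (3), and choose
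$$\rho=\frac{\epsilon}{C'\Phi},\qquad T=\Big\lceil\frac{C'L\Delta}{\rho\epsilon}\Big\rceil,\qquad T_1=\Big\lfloor\frac{C'\sigma^2S_1}{K\epsilon^2}\Big\rfloor.$$
For a large absolute constant $C'$, (9) gives $\mathbb E\|\nabla F(\hat w)\|\le\epsilon/4$. The failure probability is then at most $1/4+1/32<1/3$. The number of rounds is $5T_{\rm cov}+T_1+T\lesssim\mathcal T$. □

## IV. Converse for Arbitrary Schedulers

### A. A Hard Instance with Many Time Scales

The instance is a chain of $N$ stages, traversed by a scalar clock. Each group of devices holds a secret key, which changes with the clock at a period of its own. A stage opens only if the model nearly matches a large weighted share of the current keys. Opening a stage does not disclose the unmatched keys. Hidden chains and Bernoulli oracles are standard tools [12], [13]. The weighted check is what lets different time scales add up.

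A *weighting* consists of disjoint nonempty device groups $\mathcal G_j$ and amplitudes $a_j>0$ with $\sum_ja_j^2=1$. Put $\mu_j=a_jK/|\mathcal G_j|$. The construction uses only the groups with $\mu_j\ge1/2$. The omitted groups have
$$\sum a_j^2\le\frac14\sum_j(|\mathcal G_j|/K)^2\le\frac14.$$
A retained group has period $\ell_j=16\lceil\mu_j\rceil\le32\mu_j$.

Fix a $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\phi'>0$ on $(0,1)$. Define
$$\Gamma(x)=\phi(2-4\|x\|),\qquad\Omega(x)=\phi(1-\|x\|/5),\qquad\chi(t)=\phi(4-8|t|),$$
$$\psi(t)=\int_0^t\phi(3-|u|)\,du,\qquad V(t)=\int_0^t\big(2\phi(2u+1)-1\big)\,du.$$

The model is $w=(z,y,x_1,\dots,x_N)$. Here $z\in\mathbb R$ is the clock, $y$ has one block $y_j\in\mathbb R^d$ for each retained group, and $x_i\in\mathbb R^d$. The instance is specified by unit vectors in $\mathbb R^d$: the *keys* $u_{j,n}$ for $0\le n\le N$, and the *stage vectors* $v_1,\dots,v_N$. The private term of group $j$ is
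$$P_j=a_j\ell_j\sum_{n=0}^N\chi(z/\ell_j-n)\,\psi\big(\langle u_{j,n},y_j\rangle/\ell_j\big).\tag{10}$$
At most one summand is nonzero at any $z$.

Stage $i\in\{1,\dots,N\}$ *checks* the key $u_{j,n}$ if $|i-n\ell_j|\le\ell_j/4$. Thus it checks at most one key per group. Its deficit is
$$\Lambda_i(y)=\sum_{(j,n)\text{ checked by }i}a_j^2\big(1-\Gamma(y_j/a_j-u_{j,n})\big).$$
Put $\gamma_i=\Gamma(x_i-v_i)$, $\gamma_0=1$ and $\gamma_{N+1}=0$. For constants $\alpha,C_1,C_2>0$, let
$$\kappa_i=\gamma_{i+1}+\alpha\,\gamma_{i-1}\,\chi\Big(\frac{z-i}6\Big)\,\phi\big(2-16\Lambda_i(y)\big),\tag{11}$$
$$H_0=C_1V(z)+\frac{\|y\|^2}2+\sum_{i=1}^N\frac{(\|x_i\|-1)_+^2}2-C_2\sum_{i=0}^N\gamma_i\,\phi\Big(\frac{z-i+1}2\Big)-\sum_{i=1}^N\kappa_i\,\Omega(x_i-v_i).\tag{12}$$
A device in a retained group $\mathcal G_j$ has $H_k=H_0-KP_j/|\mathcal G_j|$. Every other device has $H_k=H_0$. The average is $H=H_0-\sum_jP_j$.

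**Lemma 3.** *There are absolute constants $\alpha,C_1,C_2>0$, $c_0\le1/32$ and $L_0,\Delta_0\ge1$ such that, for all weightings, all $N,d\ge1$ and all choices of the unit vectors:*

*(a) each $H_k$ is $L_0$-smooth, $\|\nabla P_j\|\le L_0a_j$, and $H(0)-\inf H\le\Delta_0N$;*

*(b) if $\|\nabla H(w)\|\le c_0$, then $\|x_N-v_N\|\le1/4$.*

*Proof.* See Appendix C. □

### B. A Lower Bound for Every Weighting

Set $c_1=c_0^2/(L_0\Delta_0)$, $N=\lfloor c_1L\Delta/\epsilon^2\rfloor$ and $\nu=\sigma/\epsilon$. Write $r(\mathcal G)=\sum_{k\in\mathcal G}r_k$.

**Theorem 3.** *Suppose that $N\ge1$ and that a method succeeds in $T$ rounds. Then $T\ge T_{\rm cov}$ and $\lambda T\ge N$. Moreover, for every weighting,*
$$\lambda T\,\max_{r\in\mathcal R}\sum_ja_j^2\,\min\Big\{1,\frac{\mu_j}N\Big\}\min\Big\{1,\frac{\mu_j^2}{\nu^2}\Big\}\,r(\mathcal G_j)\gtrsim1,\tag{13}$$
*where the second minimum is $1$ if $\nu=0$.*

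*Proof.* See Appendices D and E. □

### C. Choosing the Weighting

The optimal allocations supply the hardest weightings. Suppose that $r^*$ minimizes $\sum_k\omega_kr_k^{-e}$ over $\mathcal R$, where $\omega_k,e>0$, and put $\tau_k=1/r_k^*$. First-order optimality gives
$$\sum_k\omega_k\tau_k^{e+1}r_k\le\sum_k\omega_k\tau_k^e\qquad\text{for all }r\in\mathcal R.\tag{14}$$

*Proof of the lower bound in Theorem 1.* Since $N\gtrsim L\Delta/\epsilon^2$, Theorem 3 already gives the terms $T_{\rm cov}$ and $L\Delta/\epsilon^2$. We treat the other three terms separately, assuming $\nu>0$ for the last two.

*1) The term with $S_2$.* Let $r^*$ minimize $\Psi_2$. Use singleton groups with $a_k=\tau_k/\sqrt{KS_2}$. By (14), the sum in (13) is at most
$$\frac KN\sum_ka_k^3r_k\le\frac K{N\sqrt{KS_2}}.$$
Hence $\lambda T\gtrsim N\sqrt{S_2/K}$.

*2) The term with $S_1$.* Let $r^*$ minimize $\Psi_1$. Use singleton groups with $a_k^2=\tau_k/(KS_1)$. By (14), the sum in (13) is at most
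$$\frac{K^2}{\nu^2}\sum_ka_k^4r_k\le\frac K{\nu^2S_1}.$$
Hence $\lambda T\gtrsim\nu^2S_1/K$.

*3) The term with $S_\star$.* Let $r^*$ minimize $\Psi_\star$, and label the devices so that $\tau_1\ge\dots\ge\tau_K$. Put $\Sigma=\sum_kk^{1/3}\tau_k^{2/3}$, so that $S_\star=\Sigma^{3/2}/K^2$. By the rearrangement inequality, $r^*$ also minimizes $\sum_kk^{1/3}r_k^{-2/3}$ with these labels held fixed. So (14) holds with $\omega_k=k^{1/3}$ and $e=2/3$.

For each $j\ge0$ with $2^{j+1}-1\le K$, let
$$\mathcal G_j=\{2^j,\dots,2^{j+1}-1\},\qquad t_j=\min_{k\in\mathcal G_j}\tau_k,\qquad W_j=2^{4j/3}t_j^{2/3}.$$
Put $W=\sum_jW_j$ and $a_j^2=W_j/W$. The term $k=1$ of $\Sigma$ equals $W_0$. The terms with $2^{j+1}\le k<2^{j+2}$ have $\tau_k\le t_j$, so they add up to at most $2^{5/3}W_j$. Hence $\Sigma\le5W$. The sum in (13) is at most
$$\frac{K^3}{N\nu^2W^{5/2}}\sum_j2^{j/3}t_j^{5/3}r(\mathcal G_j)\le\frac{K^3}{N\nu^2W^{5/2}}\sum_kk^{1/3}\tau_k^{5/3}r_k\le\frac{K^3\Sigma}{N\nu^2W^{5/2}}\lesssim\frac K{N\nu^2S_\star}.$$
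Hence $\lambda T\gtrsim N\nu^2S_\star/K$.

Thus $\lambda T$ dominates each of the five terms of (3), and therefore their sum, up to an absolute constant. □

## V. Resource Allocation and Examples

### A. Computing the Delivery Rates

Minimizing $\Psi_1$ or $\Psi_2$ is a convex program in the $KM$ variables $\pi_{k,m}$. For $\Psi_\star$, let $m_k(r)$ be the average of the $k$ smallest entries of $r$. This is a concave function of $r$, so
$$\tilde\Sigma(r)=\sum_kk^{1/3}m_k(r)^{-2/3}$$
is convex. Since $1/(2\tau_{(\lceil k/2\rceil)})\le m_k(r)\le1/\tau_{(k)}$, we have
$$\sum_kk^{1/3}\tau_{(k)}^{2/3}\le\tilde\Sigma(r)\le4\sum_kk^{1/3}\tau_{(k)}^{2/3}.$$
A minimizer of $\tilde\Sigma$ therefore has $\Psi_\star\le8S_\star$, which suffices for Theorem 1. The rates depend only on $(q_{k,m})$, so they serve every learning task.

### B. Examples

We assume here that $\lambda\ge2$ and $\epsilon^2\le c_1L\Delta/K$, so that (4) applies.

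*Equal links.* If $q_{k,m}=q$ and $M\le K$, equal rates $Mq/K$ are optimal up to constants, and
$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt K}{Mq}+\frac{\sigma^2}{Mq\,\epsilon^2}\Big).$$
The factor $\sqrt K$ is attained without smoothness of the individual samples. For $M=q=1$ and $\sigma=0$, this agrees with [14].

*Unequal participation.* If $M=K$ and $q_{k,m}=q_k$, then $\tau_k=1/q_k$ is optimal. Suppose that a fraction $\delta$ of the devices has $\tau_k=\Theta$ and the others have $\tau_k=1$. Then
$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\Theta\sqrt{\frac\delta K}\Big)+\frac{L\Delta\sigma^2}{K\epsilon^4}\,(1+\delta^2\Theta).$$
The noise term improves on the mean staleness, which is of order $1+\delta\Theta$. The gain is of order $K$ when $\delta=1/K$ and $\Theta\ge K^2$. This does not contradict [15], because we assume that each local loss is smooth.

*Many scales.* In the same setting, let $\tau_k=(K/k)^2$ and $K\ge2$. Then $S_1\asymp K$, while $S_\star\asymp(\log K)^{3/2}$. Each of the $\log K$ dyadic groups contributes equally to $S_\star$. The logarithm is part of the true complexity.

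*AS-GS alone is not enough under noise.* Let $M=1$, $q_{1,1}=K^{-3}$, and $q_{k,1}=1$ for $k\ge2$. The minimizer of $\Psi_2$ has $\tau_k=q_{k,1}^{-1/3}\sum_jq_{j,1}^{-2/3}\ge K^2$ for every $k$, so its $\Psi_\star$ is at least of order $K^2$. Giving half of the rounds to device 1 and sharing the rest equally yields $\Psi_\star\asymp K$.

## VI. Conclusion

We have determined the minimax round complexity of smooth non-convex FL over networks with limited RBs and independent, unequal link failures, for a fixed number $\lambda\ge2$ of gradients per packet. Beyond the start-up cost, the smallest AS-GS governs the optimization term, and a rank-weighted mean of staleness governs the noise term. Filtered gradient recycling attains both with a scheduler that ignores the task.

The bounds differ by a factor of order $\lambda$, so the value of many local steps remains open. We have not treated correlated fading, schedulers with instantaneous channel knowledge, or devices that retain the gradients of lost packets.

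## Appendix

### A. Proof of Lemma 1

For $a\ge0$, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ gives
$$\Pr(Q_k>a)=1-\prod_{m:\,q_{k,m}>a}(1-\pi_{k,m})\ge\frac12\sum_{m:\,q_{k,m}>a}\pi_{k,m}.$$
Integrating over $a$ yields $\mathbb EQ_k\ge r_k/2$. So the rule is well defined, and the delivery probability is $r_k/2$.

For $j\ne k$, the probability $\Pr(Q_j\le a,Q_k\le a')$ is a product over the RBs of factors $1-x-x'$. Here $x$ and $x'$ are the probabilities that this RB violates the first and the second condition. Since $1-x-x'\le(1-x)(1-x')$, the events $\{Q_j>a\}$ and $\{Q_k>a'\}$ have nonpositive covariance. Integrating gives ${\rm Cov}(Q_j,Q_k)\le0$.

Given the nominations, the $s_{k,t}$ are independent, with means that are fixed multiples of the $Q_k$. Their covariance matrix $(c_{jk})$ therefore has nonpositive off-diagonal entries. Applying its positive semidefiniteness to the vector $(\|V_k\|)_k$ gives
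$$\sum_{j\ne k}|c_{jk}|\,\|V_j\|\|V_k\|\le\sum_kc_{kk}\|V_k\|^2.$$
Since $c_{kk}\le p_k$, (5) follows. □

### B. Proof of Lemma 2

Write $g_{k,t}=\nabla F_k(w_t)$, so that $\|g_{k,t}-g_{k,t-1}\|\le\rho$. Set $Y_{k,t}=G_{k,0}$ for $t\le0$. Step 3 computes $f_k*Y_k$, where $f_k=2\mathsf e_k-\mathsf e_k*\mathsf e_k$ and $\mathsf e_k(i)=h_k^{-1}(1-1/h_k)^i$ for $i\ge0$. Since $\|\mathsf e_k\|_1=1$ and $\|\mathsf e_k\|_2^2\le1/h_k$,
$$\|f_k\|_1\le3,\qquad\|f_k\|_2\le3/\sqrt{h_k}.\tag{15}$$
The error of device $k$ is the bias $f_k*g_k-g_k$ plus the noise $f_k*(Y_k-g_k)$.

*1) Bias.* Fix a sample path and freeze $g_{k,t}$ after time $T$. The increments of $g_k$ are finitely supported and have total energy at most $T\rho^2$. Put $\zeta=1-e^{-\mathrm i\omega}$. The transfer function of $\mathsf e_k$ is $1/(1+b_k\zeta)$. The bias is therefore obtained from the increments by the multiplier
$$\mathsf m_k=-\frac{b_k^2\zeta}{(1+b_k\zeta)^2}.$$
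Since ${\rm Re}\,\zeta\ge0$, we have $|1+b_k\zeta|^2\ge1+b_k^2|\zeta|^2$. Hence $|\mathsf m_k|\le\min\{b_k^2|\zeta|,1/|\zeta|\}$, and so
$$|\mathsf m_j\mathsf m_k|\le\min\{b_j,b_k\}^2.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the inner product of the bias sequences of $j$ and $k$ is at most $T\rho^2\min\{b_j,b_k\}^2$. Summing over $j,k$ gives the first term of (8). This bound is pathwise, so it allows the path to depend on the noise.

*2) Martingale differences.* Draw the lags and oracle answers for all devices, whether or not they are scheduled. Let
$$A_{k,t}=\sum_{i\ge0}\beta_k(1-\beta_k)^ig_{k,t-i}.$$
Given the past, $\tilde g'_{k,t}$ has mean $A_{k,t-1}$. Put
$$\tilde U_{k,t}=U_{k,t}-g_{k,t},\qquad\tilde D_{k,t}=D_{k,t}-(g_{k,t}-A_{k,t-1}).$$
Each has the form $\theta_ks_{k,t}X_{k,t}-\mathbb E[X_{k,t}\mid\text{past}]$, with $X_{k,t}=\tilde g_{k,t}-G_{k,t-1}$ and $X_{k,t}=\tilde g_{k,t}-\tilde g'_{k,t}$, respectively.

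Given the past, the $X_{k,t}$ are independent across devices and independent of the deliveries. Split each difference into the orthogonal parts $(\theta_ks_{k,t}-1)X_{k,t}$ and $X_{k,t}-\mathbb E[X_{k,t}\mid\text{past}]$. For deterministic coefficients $c_{k,t}$, (5) and orthogonality across rounds give
$$\mathbb E\Big\|\sum_{k,t}c_{k,t}\tilde U_{k,t}\Big\|^2\le3\sum_{k,t}c_{k,t}^2\,\theta_k\,\mathbb E\|X_{k,t}\|^2,\tag{16}$$
and the same holds for $\tilde D$.

The age of $G_{k,t-1}$ is dominated by a geometric variable of mean $\theta_k$. Deliveries are independent of the oracle noise, so the noise stored in $G_{k,t-1}$ has second moment at most $\sigma^2$. Also, $\mathbb E\xi_{k,t}^2\le2h_k\theta_k$. Therefore
$$\mathbb E\|X_{k,t}\|^2\le3\sigma^2+4\rho^2\theta_k^2\ \text{ for }\tilde U,\qquad\mathbb E\|X_{k,t}\|^2\le2\sigma^2+2\rho^2h_k\theta_k\ \text{ for }\tilde D.\tag{17}$$

*3) Propagation.* Drop the index $k$, and let $\iota=G_0-g_0$. If $h\ge\theta$, then $Y_t-g_t=\tilde U_t$ for $t\ge1$. If $h<\theta$, put $E_t=B_t-A_t$. Then $E_0=\iota$, and (7) gives
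$$Y_t-g_t=E_{t-1}+\tilde D_t,\qquad E_t=(1-p)E_{t-1}+(\beta-p)\tilde D_t+p\tilde U_t,$$
where $p\le\beta\le1$. The kernel $((1-p)^i)_{i\ge0}$ has squared $\ell_2$ norm at most $\theta$.

In both cases, the filtered noise at time $t$ is a deterministic linear combination of $\iota$, the $\tilde U$'s and the $\tilde D$'s. By (15) and Young's convolution inequality:

- the coefficient of $\iota$ is at most $3$ in absolute value;
- the squared coefficients of the $\tilde U$'s sum to at most $9/\max\{h,\theta\}$;
- the squared coefficients of the $\tilde D$'s sum to at most $(3/\sqrt h+3\beta\sqrt\theta)^2=36/h$.

By (16) and (17), the last two parts contribute $\lesssim K^{-2}\sum_k(\sigma^2\theta_k/h_k+\rho^2\theta_k^2)$ to the mean squared error.

Given the warm-up deliveries, the $\iota_k$ are independent and centered. Each averages $1+{\rm Bin}(T_1,p_k)$ noise samples, so $\mathbb E\|\iota_k\|^2\le\sigma^2\theta_k/(T_1+1)$. This gives the last term of (8). □

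### C. Proof of Lemma 3

*(a)* The functions $\phi,\Gamma,\Omega,\chi,\psi$ and their first two derivatives are bounded independently of $d$. For $\Omega$ at the origin, we use that $\phi$ is flat at $1$. Since $\sum_ja_j^2\le1$, the gradient of $\Lambda_i$ is bounded. Its Hessian is block diagonal with bounded blocks.

The first three terms of (12) have Lipschitz gradients with absolute constants. The Hessian of the fourth is block diagonal in the $x_i$, apart from at most two summands that vary with $z$. The sum $\sum_i\gamma_{i+1}\Omega(x_i-v_i)$ has a block tridiagonal Hessian with bounded blocks. At most six of the terms containing $\alpha$ are nonzero at any $z$. Hence $H_0$ is smooth with an absolute constant.

Differentiating (10) gives $\|\nabla P_j\|\lesssim a_j$ and $\|\nabla^2P_j\|\lesssim a_j/\ell_j$. The Hessian of $KP_j/|\mathcal G_j|$ therefore has norm $\lesssim\mu_j/\ell_j\le1$.

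Finally, $H(0)\le0$, $V\ge-1/2$, and $\sum_j|P_j|\le\sum_ja_j\|y_j\|\le\|y\|$. For $\alpha\le1$, it follows that
$$\inf H\ge-C_1/2-1/2-C_2(N+1)-2N.$$

*(b)* The terms containing $\alpha$ contribute at most $C_3\alpha$ to each of $\|\nabla_yH\|$ and $|\partial_zH|$, where $C_3$ depends only on $\phi$. Choose $\alpha\le1$ with $C_3\alpha\le1/32$. Then set
$$C_1=2\|\chi'\|_\infty+3,\qquad C_2=\frac{4C_1}{\min_{[1/4,3/4]}\phi'},\qquad\kappa_*=\min\Big\{\alpha,\frac1{C_2\|\phi'\|_\infty}\Big\}.$$
Let $c_4=\frac15\min_{[1/5,19/20]}\phi'$ and $c_0=\min\{1/32,\,c_4\kappa_*/2\}$. Suppose that $\|\nabla H(w)\|\le c_0$.

*1) The blocks of $y$.* We have $\|y-\nabla_y\sum_jP_j\|\le1/16$ and $\|\nabla_y\sum_jP_j\|\le1$. So $\|y\|\le2$, and $\psi'=1$ at every argument in (10).

Let stage $i$ satisfy $|z-i|\le2$, and let it check $u_{j,n}$. Since $\ell_j\ge16$, we have $|z/\ell_j-n|\le3/8$, and so $\nabla_{y_j}P_j=a_ju_{j,n}$. As $1-\Gamma(x)\le16\|x\|^2$, it follows that $\Lambda_i(y)\le16(1/16)^2=1/16$. By (11),
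$$\kappa_i=\gamma_{i+1}+\alpha\gamma_{i-1}\qquad\text{whenever }|z-i|\le2.\tag{18}$$

*2) The blocks $x_i$.* Suppose that $R=\|x_i-v_i\|>1/4$, and differentiate $H$ in the direction $(x_i-v_i)/R$. The quantities $\gamma_i$ and $\Omega(x_i-v_i)$ are nonincreasing in $R$ and have nonpositive coefficients in $H$. So they contribute nonnegative amounts.

If $R\le4$, the term $-\kappa_i\Omega$ contributes at least $c_4\kappa_i$. The penalty $(\|x_i\|-1)_+^2/2$ contributes at least $(\|x_i\|-1)_+^2/R$. This is nonnegative, and it is at least $(R-2)^2/R\ge1$ if $R\ge4$. By the choice of $c_0$,
$$\kappa_i\ge\kappa_*\quad\Longrightarrow\quad\gamma_i=1.\tag{19}$$

*3) The clock.* Since $|\partial_z\sum_jP_j|\le\|\chi'\|_\infty\|y\|$,
$$\partial_zH=C_1V'(z)-\frac{C_2}2\sum_{i=0}^N\gamma_i\,\phi'\Big(\frac{z-i+1}2\Big)+E,\qquad|E|\le C_1-2.\tag{20}$$
If $z\le-1/2$, then $V'(z)=-1$ and $\partial_zH\le-2$, which is impossible. If $|z-n|\le1/2$ and $\gamma_n=1$ for some $n\in\{0,\dots,N\}$, the choice of $C_2$ again gives $\partial_zH\le-2$. Hence
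$$\gamma_n\ne1\qquad\text{for every }n\in\{0,\dots,N\}\text{ with }|z-n|\le1/2.\tag{21}$$
Since $\gamma_0=1$, we conclude that $z>1/2$ and $V'(z)=1$.

Now (20) and $\partial_zH\le1$ show that the sum in (20) is at least $2/C_2$. At most two of its terms are nonzero. So some $i\in\{0,\dots,N\}$ has $|z-i|<1$ and $\gamma_i\ge\kappa_*$.

If $i\ge2$, then $\kappa_{i-1}\ge\gamma_i$, so $\gamma_{i-1}=1$ by (19). For $i=1$, this holds by definition. In either case, (18) and (19) give $\gamma_i=1$, which also holds for $i=0$. If $i<N$, they further give $\gamma_{i+1}=1$. An integer nearest to $z$ then violates (21). Thus $i=N$ and $\gamma_N=1$, which means $\|x_N-v_N\|\le1/4$. □

### D. Proof of (13) and of $\lambda T\ge N$

*1) The instance.* Draw all keys and stage vectors independently and uniformly from the unit sphere. With $\bar\epsilon=\epsilon/c_0$, set
$$F_k(w)=\frac{L_0\bar\epsilon^2}L\,H_k\Big(\frac{Lw}{L_0\bar\epsilon}\Big).$$
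By Lemma 3(a), every realization satisfies Assumption 1. We describe points in the coordinates of $H$. By Lemma 3(b), success requires $\|x_N-v_N\|\le1/4$ at the output.

For a device in a retained group $j$, each oracle call tosses a coin $\varsigma\in\{0,1\}$ with mean
$$\varrho_j=\min\{1,\ L_0^2\mu_j^2/(c_0^2\nu^2)\}.$$
It returns $\bar\epsilon\big(\nabla H_0-\frac{\varsigma K}{\varrho_j|\mathcal G_j|}\nabla P_j\big)$. This is unbiased, and its variance is at most $\bar\epsilon^2L_0^2\mu_j^2(1-\varrho_j)/\varrho_j\le\sigma^2$. The other devices return exact gradients.

Draw all link outcomes, all coins and the server's seed in advance. Calls in lost packets have no effect on the algorithm, so we ignore them. Arrange the remaining calls in $\lambda T$ batches, where the $l$-th batch of a round contains the $l$-th call of each delivered device. Once the sequence of schedules is fixed, the query points of a batch are functions of this advance randomness and the answers in earlier batches.

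*2) An ideal run.* Fix a sequence of schedules. Initially all keys and stage vectors are hidden. Before a batch, let $\mathcal U$ be the set of hidden vectors, and let $v_1,\dots,v_I$ be the revealed stage vectors. Give the key $u_{j,n}$ the weight $a_j^2$. After the query points are chosen, reveal:

- the key $u_{j,n}$, if a device of group $j$ makes a call with $\varsigma=1$ and $|z/\ell_j-n|<1/2$;
- the vector $v_{I+1}$, if $I<N$ and the keys in $\mathcal U$ checked by stage $I+1$ have total weight less than $1/8$.

Answer the calls with two changes to $H_0$. Replace by zero every $\Gamma$ centered at a vector of $\mathcal U$, and delete $\kappa_i\Omega(x_i-v_i)$ whenever $v_i$ is still hidden. These answers involve only revealed vectors. So the hidden vectors remain independent and uniform given the run.

Say that a point *hits* $v_i$ if $\|x_i-v_i\|\le1/2$, and hits $u_{j,n}$ if $\|y_j/a_j-u_{j,n}\|\le1/2$. If a query hits no vector of $\mathcal U$, its ideal answer equals its true answer, for the following reasons.

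Every replaced $\Gamma$ vanishes near the query point. For a deleted term, $\gamma_{i+1}$ vanishes there too. If $i>I+1$, so does $\gamma_{i-1}$. If $i=I+1$, then $\Lambda_i\ge1/8$ near the point, so $\phi(2-16\Lambda_i)$ vanishes. Hence $\kappa_i$ vanishes near the point.

A fixed point lies within $1/2$ of a uniform unit vector with probability at most $\delta_d$, where $\delta_d\to0$ as $d\to\infty$. There are at most $\lambda MT+1$ query and output points. There are at most $(K+1)(N+1)$ vectors, and at most $(K+1)^{MT}$ sequences of schedules. None of these numbers depends on $d$.

For large $d$, a union bound therefore gives an event of probability at least $9/10$ on which no query or output hits a hidden vector in *any* of the ideal runs. On this event, the actual run coincides with the ideal run for the schedules actually chosen, however they depend on the losses. In particular, it can succeed only if $v_N$ is revealed.

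*3) Counting.* A batch reveals at most one stage vector. So if $\lambda T<N$, the success probability is at most $1/10$.

Next, let $X_j$ count the coins equal to $1$ among the $\lambda$ coins of each delivered packet of group $j$. At most $X_j$ keys of this group are revealed, and each key is checked by at most $\min\{N,\ell_j\}$ stages. Put
$$Z=\sum_ja_j^2\min\{N,\ell_j\}X_j.$$

For each $j$, the first quarter of every block $\{n\ell_j+1,\dots,(n+1)\ell_j\}$ of stages checks a key of group $j$. So at least $N/4$ stages check a key of that group. The checked weight, summed over all stages, is thus at least $\frac34\cdot\frac N4$.

If $Z\le N/16$, the checked weight that stays hidden is at least $N/8$. Some stage then keeps hidden weight at least $1/8$ throughout the run. Its stage vector is never revealed, and so neither is $v_N$.

The scheduler does not see the current link outcomes or coins. Therefore
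$$\mathbb EZ\le\lambda T\max_{r\in\mathcal R}\sum_ja_j^2\min\{N,\ell_j\}\,\varrho_j\,r(\mathcal G_j).\tag{22}$$
If $\mathbb EZ\le N/32$, Markov's inequality bounds the average success probability by $1/2+1/10<2/3$, so the method fails on some instance. A successful method thus has $\mathbb EZ>N/32$. Substituting $\ell_j\le32\mu_j$ and the value of $\varrho_j$ into (22) proves (13). □

### E. Proof of $T\ge T_{\rm cov}$

Let $u$ be a uniform unit vector in $\mathbb R^d$. Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors, with average $\bar\xi$. Use exact gradients of
$$F_k(w)=\frac L2\|w\|^2-\langle o_k,w\rangle,\qquad o_k=2\epsilon u+R(\xi_k-\bar\xi).$$
The initial gap is $2\epsilon^2/L\le\Delta$. Success requires $\|L\hat w/(2\epsilon)-u\|\le1/2$.

Given $u$, any $K-1$ of the $o_k$ form a nondegenerate Gaussian vector with bounded mean and covariance proportional to $R^2$. As $R\to\infty$, their joint law with $u$ approaches a product law in total variation.

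Fix the schedules, the seed, and link outcomes that leave some device unheard. The output is then a function of $K-1$ of the $o_k$, so it succeeds with probability at most $\delta_d+o(1)$. Take a union bound over the sequences of schedules, and choose first $d$ and then $R$ large. The probability of succeeding without hearing from all devices is then at most $1/10$.

If $T<T_{\rm cov}$, all devices are heard with probability less than $1/2$. The success probability is then less than $2/3$. □

### F. Proof of Corollary 1

The comparison of $A$ and $S_2$ adapts a standard age-of-information argument [16]. If device $k$ has $n_k$ deliveries in $T$ rounds, the horizon splits into at most $n_k+1$ runs. A run of length $l$ contributes at least $l^3/3$ to $\sum_t(\tau_{k,t}+1)^2$. By convexity,
$$\frac1T\sum_t\mathbb E(\tau_{k,t}+1)^2\ge\frac13\Big(\frac{\mathbb En_k+1}T\Big)^{-2}.$$
The vector $(\mathbb En_k/T)_k$ lies in the compact set $\mathcal R$. Letting $T\to\infty$ gives $A\ge S_2/3$.

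Conversely, apply Lemma 1 to a minimizer of $\Psi_2$. Then $\tau_{k,t}+1$ is dominated by a geometric variable with second moment at most $8/r_k^2$. Hence $A\le8S_2$.

Under the same scheduler, Markov's inequality shows that some device is unheard after $T$ rounds with probability at most $8KS_2/T^2$. So $T_{\rm cov}\lesssim K\sqrt{S_2/K}$. By (2), $S_1\le KS_\star$. When $\epsilon^2\le c_1L\Delta/K$, the first two terms of (3) are therefore dominated by the rest, and (4) follows. □

## References

[1] Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, "Robust federated learning for unreliable and resource-limited wireless networks," *IEEE Trans. Wireless Commun.*, 2024.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, 2021.

[3] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of update aware device scheduling for federated learning at the wireless edge," *IEEE Trans. Wireless Commun.*, vol. 20, no. 6, 2021.

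[4] H. H. Yang, A. Arafa, T. Q. S. Quek, and H. V. Poor, "Age-based scheduling policy for federated learning in mobile edge networks," in *Proc. ICASSP*, 2020.

[5] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, 2017.

[6] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Proc. NeurIPS*, 2014.

[7] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[8] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," in *Proc. ICLR*, 2024.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

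[10] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *Proc. NeurIPS*, 2019.

[11] A. Tyurin and P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization," arXiv:2202.01268, 2022.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[15] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

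[16] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[17] R. G. Brown, *Smoothing, Forecasting and Prediction of Discrete Time Series*. Prentice-Hall, 1963.

[18] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. ICML*, 2020.
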